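# Stochastic Random Search: A Short Proof Along a Semicircle

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the two-point random search method Mi2P finds an $\varepsilon$-stationary point of a nonconvex stochastic objective with $\mathcal O(d\sigma^2/\varepsilon^4)$ function evaluations. This is the main theorem of Chayti et al. [2026]. Their proof integrates the sampling noise along the segment between the two trial points, splits it into three terms, and controls two of them by smoothness. We integrate along a random semicircle instead. A single term remains, and symmetry bounds it by the gradient variance. The argument is elementary and improves each constant in the original bound. It also shows that the assumption of average smoothness across samples is unnecessary: only the mean objective needs to be $(L_0,L_1)$-smooth.

## 1 Introduction

Random search minimizes a function by comparing its values at randomly placed trial points. It needs no derivatives, which suits objectives that can only be simulated or sampled. When the values are minibatch averages, some comparisons come out wrong, and a convergence proof must bound what these mistakes cost.

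Mi2P compares $x+\eta s$ and $x-\eta s$ on a common minibatch and moves to the point that looks better. Chayti et al. [2026, Theorem 4.5] proved that $\mathcal O(d\sigma^2/\varepsilon^4)$ evaluations suffice when the sample gradients have variance at most $\sigma^2$ and the samples are $(L_0,L_1)$-smooth on average. The difficulty lies in the dimension. A random direction sees only a $1/\sqrt d$ fraction of the gradient, so one must show that it sees an equally small fraction of the noise. We obtain this by changing the path of integration.

**Contributions.** Table 1 compares the two proofs.

- **A shorter argument.** The proof consists of the classical descent step for random search (Appendix A) and one integral along a semicircle (Appendix B). Both are proved in full.
- **One assumption fewer.** The noise estimate uses no smoothness constant. The rate therefore holds whenever the mean is $(L_0,L_1)$-smooth and the gradient variance is bounded (Theorem 4.2).

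Table 1: Two proofs of the $\mathcal O(d\sigma^2/\varepsilon^4)$ rate for Mi2P. The constants $\mu$ and $\kappa$ are defined in Section 3.2.

| | Chayti et al. [2026] | **This paper** |
|---|---|---|
| Smoothness assumed of | the samples, on average | the mean only |
| Cost of a wrong comparison | two errors, merged by an optimal shift | one subtraction |
| Noise terms to estimate | three | one |
| Smoothness remainders | three | one |
| Step-size condition | $16\kappa L_1\eta\le\mu$ | $\kappa L_1\eta\le\mu$ |
| Constants in (4) | $4,\ 18,\ 16$ | $2,\ 1,\ 9$ |

## 2 Related Work

**Stochastic random search.** Bergou et al. [2020] analyzed the Stochastic Three Points method with exact values, and Boucherouite et al. [2024] obtained $\mathcal O(d^3/\varepsilon^6)$ for its minibatch version. Chayti et al. [2026] observed that only the error in the *difference* of the two estimates matters. Our Lemma 3.3 combines the descent argument of the first two papers with this observation, and we claim no novelty for it.

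**Sample smoothness.** The $\mathcal O(d/\varepsilon^4)$ bound of Ghadimi and Lan [2013] for gradient estimation assumes smooth samples, as does the heavy-tailed analysis of El Bakkali et al. [2026]. Lobanov et al. [2024] study a closely related sign update, also by linearizing each smooth sample at the current iterate. Our proof never linearizes a sample.

**Rotation arguments.** Integrating along a random circular arc is the idea of the Maurey–Pisier proof of Gaussian concentration [Pisier, 1986]. Bobkov and Volzone [2024] develop it for rotation-invariant measures. Our Lemma B.1 is an instance of this idea, and could also be deduced from the Poincaré inequality on the sphere. Concentration and Poincaré inequalities were used to bound the variance of two-point gradient estimators by Shamir [2017] and Akhavan et al. [2022, 2024]. Our contribution is to apply the rotation to the sampling error of a comparison, where it replaces the whole smoothness analysis of the samples.

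## 3 Algorithmic Framework

The objective is $f(x)=\mathbb E_\xi[f_\xi(x)]$ on $\mathbb R^d$, where $f_\xi(x)$ is differentiable in $x$ and measurable in $\xi$. The function $f$ is differentiable and bounded below, and $F_0>0$ is any upper bound on $f(x_0)-\inf f$. All norms are Euclidean.

### 3.1 Smoothness

We use the condition of Zhang et al. [2020] in the form adopted by Chayti et al. [2026].

**Assumption 3.1** (Smoothness of the mean)**.** For some $L_0,L_1\ge0$ and all $x,y$,

$$\|\nabla f(y)-\nabla f(x)\|\le\big(L_0+L_1\|\nabla f(x)\|\big)\,e^{L_1\|y-x\|}\,\|y-x\|.\tag{1}$$

We exclude the case $L_0=L_1=0$, in which $f$ is constant, and read $1/0$ as $\infty$.

### 3.2 Random directions

Fix a step size $\eta>0$.

**Assumption 3.2** (Directions)**.** The direction $s\sim\mathcal D$ has $\mathbb E\|s\|^2=1$, and for some $\mu>0$,

$$\mathbb E|\langle g,s\rangle|\ge\mu\|g\|\quad\text{for all }g,\qquad\qquad\kappa:=\mathbb E\big[\|s\|^2e^{L_1\eta\|s\|}\big]<\infty .$$

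The main theorem concerns the uniform distribution on the unit sphere. There $\kappa=e^{L_1\eta}$, and we take $\mu=\mathbb E|\langle e_1,s\rangle|$, which satisfies

$$1/\sqrt{2d}\le\mu\le1.\tag{2}$$

Indeed, a standard Gaussian vector factors as $z=\|z\|s$ with independent factors, so $\sqrt{2/\pi}=\mathbb E|\langle e_1,z\rangle|=\mu\,\mathbb E\|z\|\le\mu\sqrt d$.

### 3.3 Algorithm

**Algorithm 1** Mi2P [Chayti et al., 2026]. For $t=0,1,2,\dots$:

1. Draw $s_t\sim\mathcal D$ independently of the past, and let $x_t^\pm=x_t\pm\eta s_t$.
2. Compute estimates $M_t^\pm$ of $f(x_t^\pm)$.
3. Let $x_{t+1}$ be the trial point with the smaller estimate.

In a tie, the method may take either trial point or stay at $x_t$. This covers the update $x_{t+1}=x_t-\eta\operatorname{sign}(M_t^+-M_t^-)s_t$ with any value $\operatorname{sign}(0)\in\{-1,0,1\}$.

### 3.4 Descent bound

The error of the comparison at step $t$ is

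$$\Delta_t:=(M_t^+-M_t^-)-\big(f(x_t^+)-f(x_t^-)\big).$$

The worse trial point can be chosen only if it is worse by at most $|\Delta_t|$. The noiseless analysis therefore acquires just one extra term.

**Lemma 3.3** (Descent bound)**.** *Let Assumptions 3.1 and 3.2 hold, with $\kappa L_1\eta\le\mu$. If $\mathbb E|\Delta_t|\le\delta$ for all $t$, then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|\le\frac1\mu\left(\frac{2F_0}{\eta T}+\kappa L_0\eta+\frac{2\delta}{\eta}\right).\tag{3}$$

Appendix A contains the proof.

## 4 Stochastic Subsampling

At each step, draw fresh i.i.d. samples $\xi_1,\dots,\xi_b$, independent of $s_t$, and set $M_t^\pm=\frac1b\sum_{j=1}^bf_{\xi_j}(x_t^\pm)$.

**Assumption 4.1** (Gradient variance)**.** For all $x$, $\ \mathbb E\nabla f_\xi(x)=\nabla f(x)$ and $\mathbb E\|\nabla f_\xi(x)-\nabla f(x)\|^2\le\sigma^2$.

**Theorem 4.2.** *Let Assumptions 3.1 and 4.1 hold, and let $\mathcal D$ be uniform on the unit sphere. For all $T,b\ge1$ and every $\eta>0$ with $\kappa L_1\eta\le\mu$,*

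$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|\le\frac1\mu\left(\frac{2F_0}{\eta T}+\kappa L_0\eta+\frac{9\sigma}{\sqrt{db}}\right).\tag{4}$$

*The choice $\eta=\min\{\mu/(2L_1),\sqrt{F_0/(L_0T)}\}$ is admissible and gives*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|\le\frac1\mu\left(\frac{4L_1F_0}{\mu T}+4\sqrt{\frac{L_0F_0}{T}}+\frac{9\sigma}{\sqrt{db}}\right).\tag{5}$$

*Accuracy $\varepsilon$ is thus reached with $T=\mathcal O(1+dL_1F_0/\varepsilon+dL_0F_0/\varepsilon^2)$ and $b=\mathcal O(1+\sigma^2/\varepsilon^2)$. The number of evaluations is $2bT$, whose leading term is $\mathcal O(dL_0F_0\sigma^2/\varepsilon^4)$.*

Appendix B contains the proof.

**Comparison with the original theorem.** Theorem 4.5 of Chayti et al. [2026] requires Assumption 4.1 and average smoothness, which is (1) with $\mathbb E\|\nabla f_\xi(y)-\nabla f_\xi(x)\|$ on the left. Since $\|\mathbb EX\|\le\mathbb E\|X\|$, these hypotheses imply ours with the same constants. Hence Theorem 4.2 contains their theorem.

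The inclusion is strict. Let $f_\xi(x)=\frac12\|x\|^2+\xi\,\psi(\langle e_1,x\rangle)$, where $\xi=\pm1$ with equal probability and $\psi'(a)=\min\{1,\sqrt{|a|}\}$. Our assumptions hold with $L_0=\sigma=1$ and $L_1=0$. However, $\mathbb E\|\nabla f_\xi(ae_1)-\nabla f_\xi(0)\|=\sqrt a$ for $0<a\le1$, so average smoothness fails for every $L_0,L_1$.

**Why a semicircle.** Let $N$ be the minibatch function minus $f$, so that the comparison error is $N(x+\eta s)-N(x-\eta s)$. Along the segment, one integrates $\langle\nabla N(x+as),s\rangle$. For $a\neq0$ the position determines the direction of travel, so the gradient noise may be aligned with it. To gain the factor $1/\sqrt d$, the original proof moves the gradient back to the center $x$, and pays for this with smoothness. On a random semicircle, the direction of travel is still uniform over a $(d-1)$-dimensional tangent space once the position is known. The factor is available at every point of the path, and nothing needs to be moved.

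## 5 Other Directions and Estimators

The remaining complexity bounds of Chayti et al. [2026] follow from the same two lemmas. This section is not needed for Theorem 4.2. Here $L_0,L_1,F_0$ are fixed, $\varepsilon$ is small, and $\bar\kappa:=\mathbb E[\|s\|^2e^{\|s\|}]=\mathcal O(1)$, as holds for the sphere and for $\mathcal N(0,I_d/d)$. Every $\eta\le\mu/(\bar\kappa L_1)$ is admissible, since then $L_1\eta\le1$ and $\kappa\le\bar\kappa$.

**Rotation-invariant directions.** Write $s=\rho u$, with $u$ uniform on the sphere and independent of $\rho\ge0$. Apply Lemma B.1 at radius $\eta\rho$. Since $\mathbb E\rho\le1$, the bound (4) is unchanged. Moreover $1=(\mathbb E\rho^2)^2\le\mathbb E\rho\,\mathbb E\rho^3\le\bar\kappa\,\mathbb E\rho$, so we may take $\mu=1/(\bar\kappa\sqrt{2d})$. The complexity is again $\mathcal O(d\sigma^2/\varepsilon^4)$, as in their Corollary H.3.

**Inexact comparisons and noisy values.** Suppose that $\mathbb E|\Delta_t|\le\delta$ regardless of $\eta$, and that $\mu\asymp1/\sqrt d$. Put $A=F_0/T+\delta$ and $\eta=\min\{\mu/(\bar\kappa L_1),\sqrt{A/L_0}\}$. The right side of (3) is then $\mathcal O(dL_1A+\sqrt{dL_0A})$. For $d\delta\le1$, this gives the $\mathcal O(\sqrt{d\delta})$ floor of their Theorem 6.2. If the sample values have variance at most $\sigma_0^2$, minibatching gives $\delta=2\sigma_0/\sqrt b$. Taking $T=\mathcal O(d/\varepsilon^2)$ and $b=\mathcal O(d^2\sigma_0^2/\varepsilon^4)$ yields the $\mathcal O(d^3\sigma_0^2/\varepsilon^6)$ complexity of their Theorem 4.2.

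**Finite sums.** If $f$ is the average of $n$ functions that are $G$-Lipschitz, Assumption 4.1 holds with $\sigma=G$. Use spherical directions, with minibatches or exact values, whichever is cheaper. Since $\min\{n,G^2/\varepsilon^2\}\le n^{2/3}(G/\varepsilon)^{2/3}$, the total cost is

$$\mathcal O\big(\min\{d\,n^{2/3}G^{2/3}/\varepsilon^{8/3},\ dn/\varepsilon^2\}\big).$$

This is the rate of their Theorem 5.1 with $d$ in place of $d^{4/3}$, and it needs no epochs.

## 6 Limitations

The semicircle argument needs rotation-invariant directions and a minibatch shared by both trial points. As in the original theorem, the batch size grows like $\sigma^2/\varepsilon^2$, and the tuned step size depends on $L_0$, $L_1$ and $F_0$.

## 7 Conclusion

The rate of Mi2P rests on two separate facts. Smoothness of the mean bounds the value at the better trial point. Bounded gradient variance and rotational symmetry bound the cost of choosing the other one. Integrating along a semicircle keeps the two apart, so each assumption is used once.

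## A Proof of Lemma 3.3: Descent Bound

*Proof.* Put $p=\eta\langle\nabla f(x_t),s_t\rangle$. Integrating (1) from $x_t$ to $x_t^\pm$ gives

$$|f(x_t^\pm)-f(x_t)\mp p|\le r:=\tfrac12\big(L_0+L_1\|\nabla f(x_t)\|\big)e^{L_1\eta\|s_t\|}\eta^2\|s_t\|^2 .$$

If $x_t^+$ is chosen, then $f(x_t^+)-f(x_t^-)=(M_t^+-M_t^-)-\Delta_t\le|\Delta_t|$, and symmetrically for $x_t^-$. Hence $f(x_{t+1})\le\min_\pm f(x_t^\pm)+|\Delta_t|$, and so

$$f(x_{t+1})\le f(x_t)-|p|+r+|\Delta_t|.\tag{6}$$

If the method stays at $x_t$ in a tie, (6) still holds, because then $|p|-r\le\frac12|f(x_t^+)-f(x_t^-)|=\frac12|\Delta_t|$.

By Assumption 3.2 and $\kappa L_1\eta\le\mu$,

$$\mathbb E\big[r-|p|\ \big|\ x_t\big]\le\tfrac{\kappa\eta^2}{2}\big(L_0+L_1\|\nabla f(x_t)\|\big)-\mu\eta\|\nabla f(x_t)\|\le\tfrac{\kappa L_0\eta^2}{2}-\tfrac{\mu\eta}{2}\|\nabla f(x_t)\|.$$

Taking expectations in (6), we get

$$\mathbb Ef(x_{t+1})+\tfrac{\mu\eta}{2}\,\mathbb E\|\nabla f(x_t)\|\le\mathbb Ef(x_t)+\tfrac{\kappa L_0\eta^2}{2}+\delta .$$

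All terms are finite by induction on $t$, since $f$ is bounded below. Sum over $t<T$ and divide by $\mu\eta T/2$ to obtain (3). □

## B Proof of Theorem 4.2: Stochastic Subsampling

We use the fundamental theorem of calculus in the form $|\phi(\beta)-\phi(\alpha)|\le\int_\alpha^\beta|\phi'|$. This holds for every everywhere-differentiable $\phi$, with the right side possibly infinite [Rudin, 1987, Theorem 7.21].

**Lemma B.1** (Semicircle bound)**.** *Let Assumption 4.1 hold, and put $N=\frac1b\sum_{j=1}^bf_{\xi_j}-f$. Let $s$ be uniform on the unit sphere and independent of the samples. For every $x\in\mathbb R^d$ and $\eta\ge0$,*

$$\mathbb E\,|N(x+\eta s)-N(x-\eta s)|\le\frac{9\,\eta\sigma}{2\sqrt{db}} .$$

*Proof.* At each fixed $y$, the vector $\nabla N(y)$ is an average of $b$ independent centered vectors, so

$$\mathbb E\|\nabla N(y)\|^2\le\sigma^2/b.\tag{7}$$

If $d=1$, integrating $\mathbb E|N'|\le\sigma/\sqrt b$ over $[x-\eta,x+\eta]$ proves the claim.

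For $d\ge2$, realize $s$ as $u_1$, where $u_1,\dots,u_d$ are the columns of a uniformly random orthogonal matrix, independent of $N$. The law of this matrix is unchanged by right multiplication by a fixed orthogonal matrix, in particular by rotating or permuting its columns.

The semicircle $\gamma(\theta)=u_1\cos\theta+u_2\sin\theta$, $0\le\theta\le\pi$, runs from $s$ to $-s$. For each $\theta$, the pair $(\gamma(\theta),\gamma'(\theta))$ is a fixed rotation of the columns $(u_1,u_2)$, so it has the same law. With $g=\nabla N(x+\eta u_1)$, Tonelli's theorem gives

$$\mathbb E\,|N(x+\eta s)-N(x-\eta s)|\le\eta\int_0^\pi\mathbb E\big|\big\langle\nabla N(x+\eta\gamma(\theta)),\gamma'(\theta)\big\rangle\big|\,d\theta=\pi\eta\,\mathbb E|\langle g,u_2\rangle| .$$

Permuting $u_2,\dots,u_d$ leaves $g$ unchanged. Therefore

$$\mathbb E\langle g,u_2\rangle^2=\frac1{d-1}\,\mathbb E\sum_{i=2}^d\langle g,u_i\rangle^2\le\frac{\mathbb E\|g\|^2}{d-1}\le\frac{2\sigma^2}{db},$$

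where the last step uses (7) conditionally on $u_1$, and $d-1\ge d/2$. The claim follows from Cauchy–Schwarz and $\pi\sqrt2<9/2$. □

*Proof of Theorem 4.2.* We have $\Delta_t=N(x_t+\eta s_t)-N(x_t-\eta s_t)$, where $N$ is built from the minibatch of step $t$. By Lemma B.1, applied conditionally on $x_t$, we may take $\delta=9\eta\sigma/(2\sqrt{db})$ in Lemma 3.3. This is (4).

The stated step size has $L_1\eta\le\mu/2\le1/2$, so $\kappa\le2$ and $\kappa L_1\eta\le\mu$. Substituting $1/\eta\le2L_1/\mu+\sqrt{L_0T/F_0}$ and $\kappa L_0\eta\le2\sqrt{L_0F_0/T}$ into (4) gives (5). By (2), each of the three terms in (5) contributes at most $\varepsilon/3$ once

$$T\ge\frac{24\,dL_1F_0}{\varepsilon}+\frac{288\,dL_0F_0}{\varepsilon^2}\qquad\text{and}\qquad b\ge\Big(\frac{39\,\sigma}{\varepsilon}\Big)^2 .\qquad\square$$
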